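# Planted Samples and Generalisation Error Bounds for Sparse Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sparsity bound of Graepel, Herbrich and Shawe-Taylor, with its exact constants. We draw part of a sample, train a classifier on it, and fill in the rest with examples that this classifier gets right. Any sample violating the bound is at least $1/\delta$ times as likely in this experiment as under iid sampling, so such samples have probability at most $\delta$. The proof needs no tail estimate, no union bound, no count of subsets and no stratification. Variants of the experiment prove the other four generalisation bounds of the same paper, two of them in sharper form. Finally, we show that a reconstruction property used tacitly in the original proof cannot be dropped.

## 1 Introduction

A kernel classifier that can be rebuilt from a few training examples has in effect been tested on all the others. Littlestone and Warmuth turned this observation into the sample compression bound [17, 9]. Graepel, Herbrich and Shawe-Taylor [11, 12] developed it into bounds that use the sparsity observed after learning. We take their *sparsity bound* [11, Theorem 3] as the main theorem, and we also prove their other generalisation bounds, Theorems 5, 6, 7 and 9.

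The original proof uses one union bound over subsets of a given size and another over sizes. The shortest proof we know merges these into one weighted union bound, as in Langford's tutorial [15]; the same scheme underlies recent work [3]. It assigns an error threshold to each subset, conditions on the examples in that subset, estimates the probability of a misleading test on the others, and sums the estimates.

We replace these steps by one comparison of densities. After exponentiation, the sparsity bound for a classifier with $d$ non-zero coefficients and generalisation error $R$ reads

$$(1-s)^d\,\bigl(s\,e^{R}\bigr)^{m-d}\;\le\;\frac{1-s^m}{\delta}. \tag{1.1}$$

The left-hand side is the density with which a simple experiment produces the training sample by one particular route. The experiment produces a sample with probability at most $1-s^m$, and the bound follows.

The tools are classical. That a likelihood ratio is rarely large is Markov's inequality, known in this form as Barron's no-hypercompression inequality [2]. Planting a solution is a familiar device in random constraint satisfaction [1], and Blum and Langford [5] derive error bounds from codes for labels. Closest to our argument is the PAC-Bayesian practice of applying Markov's inequality to a prior average [8], which has been used for compressed classifiers [16, 10]. There, the expectation of the average has to be estimated. Our contribution is to recognise (1.1) as a statement about the density of an experiment, whose total mass is known in advance.

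Section 2 fixes the setting. Section 3 proves the sparsity bound and its agnostic version. Section 4 treats priors on the coefficients, and Section 5 treats the perceptron. Section 7 holds three auxiliary proofs, none of which is needed for the main theorem.

## 2 Preliminaries

Let $\mathsf P$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$. The training sample $Z=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn from $\mathsf P^m$. Given a kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$, a vector $\boldsymbol\alpha\in\mathbb R^m$ defines

$$f_{\boldsymbol\alpha}(x)=\sum_{i=1}^m\alpha_iy_ik(x,x_i).$$

Its *support* is $S(\boldsymbol\alpha)=\{i:\alpha_i\ne0\}$, of size $\|\boldsymbol\alpha\|_0$. Put $\ell_f(x,y)=\mathbf 1\{yf(x)\le0\}$. The *generalisation error* and *training error* are

$$R[f]=\int\ell_f\,d\mathsf P,\qquad R_{\rm emp}[f,Z]=\frac1m\sum_{i=1}^m\ell_f(z_i).$$

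We call $f$ *consistent* if its training error is zero. Throughout, $\delta\in(0,1)$, all maps and sets are assumed measurable, and a bound with denominator $m-d$ is read as $+\infty$ when $d=m$.

A learning algorithm $L$ maps samples to coefficient vectors. For $I\subseteq\{1,\dots,m\}$, let $f_I$ be the function that $L$ learns from the subsample $Z_I=(z_i)_{i\in I}$ alone. Our bounds hold for all $f_I$ at once. They therefore apply to $f_{L(Z)}$ whenever

$$f_{L(Z)}=f_I\quad\text{for some } I \text{ with } |I|=\|L(Z)\|_0. \tag{2.1}$$

This *reconstruction property* is used without mention in [11], in passing from equation (3.1) there to Theorem 3. Proposition 3 below shows that the theorem is false without it.

We consider thought experiments that either output a sample or abort. An experiment has *density* $q$ if, for every $B\subseteq\mathcal Z^m$, it outputs a sample in $B$ with probability $\int_Bq\,d\mathsf P^m$. As usual, densities multiply over successive draws and add over exclusive cases.

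**Lemma 1 (Planting lemma).** *Suppose an experiment has density $q$ and outputs a sample with probability at most $c$, where $c>0$. Then $q(Z)<c/\delta$ with probability at least $1-\delta$ over $Z\sim\mathsf P^m$.*

*Proof.* For $B=\{q\ge c/\delta\}$ we have $c\ge\int_Bq\,d\mathsf P^m\ge(c/\delta)\,\mathsf P^m(B)$. □

## 3 Sparsity Bounds by Planting

### 3.1 The Zero Error Case

**Theorem 2 (Sparsity bound).** *Let $L$ be a learning algorithm, $\mathsf P$ a distribution and $s\in(0,1)$. With probability at least $1-\delta$ over $Z\sim\mathsf P^m$, every consistent $f_I$ with $d=|I|>0$ satisfies*

$$R[f_I]\le\ln\frac1s+\frac{d\ln\frac1{1-s}+\ln(1-s^m)+\ln\frac1\delta}{m-d}. \tag{3.1}$$

*In particular, under (2.1), the bound holds for a consistent $f_{L(Z)}$ with $d=\|L(Z)\|_0>0$.*

*Proof.* Generate a sample as follows.

1. Put each index into $I$ independently with probability $1-s$. Abort if $I$ is empty.
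2. Draw the examples $Z_I$ independently from $\mathsf P$, and learn $f=f_I$.
3. Draw each remaining example independently with density $g_f=e^{R[f]}(1-\ell_f)$ relative to $\mathsf P$. This has total mass $e^{R[f]}(1-R[f])\le1$, and each draw aborts with the leftover probability.

The experiment outputs a sample with probability at most $1-s^m$. Its density is

$$q(Z)=\sum_{I\ne\emptyset}(1-s)^{|I|}s^{m-|I|}\prod_{j\notin I}g_{f_I}(z_j). \tag{3.2}$$

If $f_I$ is consistent, its term equals $(1-s)^d(se^{R[f_I]})^{m-d}$. By Lemma 1, with probability at least $1-\delta$ the whole sum is below $(1-s^m)/\delta$, and hence so is each term. This gives (1.1), and taking logarithms gives (3.1). □

The algorithm enters only in step 2, which requires the classifier to be determined by $Z_I$. Sparsity alone does not ensure this, since the values of the coefficients may carry information about the other examples.

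**Proposition 3 (Necessity of reconstruction).** *There are a kernel, a distribution, a permutation invariant algorithm $L$, and values of $m$ and $s$ with the following property. With probability greater than $1/2$, the classifier $f_{L(Z)}$ is consistent, has $\|L(Z)\|_0=3$, and has generalisation error exceeding the right-hand side of (3.1) for $d=3$ and $\delta=1/2$.*

### 3.2 The Agnostic Case

To allow training errors, we make errors rarer in step 3 instead of forbidding them. For every $f$ and $\varepsilon>0$,

$$g_{f,\varepsilon}=\exp\bigl\{4\varepsilon(R[f]-\ell_f)-2\varepsilon^2\bigr\}\quad\text{satisfies}\quad\int g_{f,\varepsilon}\,d\mathsf P\le1. \tag{3.3}$$

This is the two-valued case of Hoeffding's lemma [14], proved in Section 7.2.

**Theorem 4 (Agnostic sparsity bound).** *In the setting of Theorem 2, with probability at least $1-\delta$ every $f_I$ with $d=|I|>0$ satisfies*

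$$R[f_I]\le\frac m{m-d}R_{\rm emp}[f_I,Z]+\sqrt{\frac12\ln\frac1s+\frac{d\ln\frac1{1-s}+\ln(1-s^m)+\ln\frac1\delta}{2(m-d)}}.$$

*Proof.* For $0<d<m$, call the square root $\varepsilon_d$, so that

$$(1-s)^ds^{m-d}e^{2(m-d)\varepsilon_d^2}=(1-s^m)/\delta.$$

Use $g_{f,\varepsilon_{|I|}}$ in step 3, and hence in (3.2). If $f_I$ violates the bound, then

$$\sum_{j\notin I}\bigl(R[f_I]-\ell_{f_I}(z_j)\bigr)\ge(m-d)R[f_I]-mR_{\rm emp}[f_I,Z]>(m-d)\varepsilon_d.$$

The product in its term then exceeds $e^{2(m-d)\varepsilon_d^2}$, so $q(Z)>(1-s^m)/\delta$. By Lemma 1 this has probability at most $\delta$. □

Under (2.1) this gives [11, Theorem 5], with $\ln(m/\delta)$ reduced to $\ln(1/\delta)$.

## 4 A PAC-Bayesian Experiment

Let $\mathsf P_{\mathsf A}$ be a prior on coefficient vectors, fixed before the sample is drawn. Let $V(Z)$ be the set of $\boldsymbol\alpha$ for which $f_{\boldsymbol\alpha}$ is consistent. We write $\mathsf E_A$ for the average under $\mathsf P_{\mathsf A}$ conditioned on $A$. No reconstruction property is needed here, because $f_{\boldsymbol\alpha}$ is determined by $\boldsymbol\alpha$ and $Z_{S(\boldsymbol\alpha)}$.

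**Theorem 5 (Subset bound).** *For any $\mathsf P$ and $\mathsf P_{\mathsf A}$, with probability at least $1-\delta$ every $A\subseteq V(Z)$ with $\mathsf P_{\mathsf A}(A)>0$ satisfies*

$$\mathsf E_A\bigl[(m-\|\boldsymbol\alpha\|_0)\,R[f_{\boldsymbol\alpha}]\bigr]\le\ln\frac1{\mathsf P_{\mathsf A}(A)}+\ln\frac1\delta.$$

*Proof.* Draw $\boldsymbol\alpha$ from the prior, draw the examples $Z_{S(\boldsymbol\alpha)}$ independently from $\mathsf P$, and perform step 3 of the proof of Theorem 2 with $f=f_{\boldsymbol\alpha}$. The density satisfies

$$\begin{aligned}
q(Z)&=\int\prod_{j\notin S(\boldsymbol\alpha)}g_{f_{\boldsymbol\alpha}}(z_j)\,d\mathsf P_{\mathsf A}(\boldsymbol\alpha)\\
&\ge\mathsf P_{\mathsf A}(A)\,\mathsf E_A\bigl[e^{(m-\|\boldsymbol\alpha\|_0)R[f_{\boldsymbol\alpha}]}\bigr]
\ge\mathsf P_{\mathsf A}(A)\,e^{\mathsf E_A[(m-\|\boldsymbol\alpha\|_0)R[f_{\boldsymbol\alpha}]]},
\end{aligned}$$

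by Jensen's inequality. Apply Lemma 1 with $c=1$ and take logarithms. □

Taking $A=\{\boldsymbol\alpha\}$ gives [11, Theorem 6]. If all members of $A$ have $d$ non-zero coefficients, division by $m-d$ gives [11, Theorem 7] without the term $2\ln m+1$ in its numerator. As in later PAC-Bayesian work [8, 16], Jensen's inequality takes the place of McAllester's quantifier reversal lemma [18].

## 5 From Margin To Generalisation

The perceptron starts from $\boldsymbol\alpha=\mathbf 0$ and cycles through the sample in a fixed order $\Pi$. It increases $\alpha_i$ by one whenever it visits an index $i$ with $y_if_{\boldsymbol\alpha}(x_i)\le0$, and it stops once $f_{\boldsymbol\alpha}$ is consistent. Since the sample is iid, we may take $\Pi$ to be the identity. We set $f_I=0$ if the run on $Z_I$ never stops.

The *margin* of a vector $\boldsymbol\alpha$ is

$$\gamma_Z(\boldsymbol\alpha)=\frac{\min_iy_if_{\boldsymbol\alpha}(x_i)}{\bigl\|\sum_i\alpha_iy_i\phi(x_i)\bigr\|}.$$

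We need Novikoff's theorem [19] and the well-known fact that examples causing no update can be deleted. Both are proved in Section 7.3.

**Lemma 6 (Perceptron lemma).** *Suppose $\|\phi(x_i)\|\le\varsigma$ for all $i$, and $\gamma=\gamma_Z(\boldsymbol\alpha^*)>0$ for some $\boldsymbol\alpha^*$. Then the perceptron stops with a consistent $f$ whose support $S$ satisfies $1\le|S|\le\varsigma^2/\gamma^2$. Moreover, $f_I=f$ for every $I\supseteq S$.*

The next result is [11, Theorem 9].

**Theorem 7 (Margin bound).** *Suppose $\|\phi(x)\|\le\varsigma$ almost surely. With probability at least $1-\delta$, whenever some $\boldsymbol\alpha^*$ has $\gamma_Z(\boldsymbol\alpha^*)>\varsigma/\sqrt m$, the output $f$ of the perceptron satisfies*

$$R[f]<\frac{\ln\binom md+\ln m+\ln\frac1\delta}{m-d},\qquad d=\bigl\lceil\varsigma^2/\gamma_Z^2(\boldsymbol\alpha^*)\bigr\rceil.$$

*Proof.* Change step 1 of the proof of Theorem 2: choose a size uniformly from $\{1,\dots,m\}$, then choose $I$ uniformly among sets of that size. By Lemma 6, $|S|\le d\le m$, and any $I\supseteq S$ of size $d$ has $f_I=f$. The term of such an $I$ gives

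$$q(Z)\ge\frac{e^{(m-d)R[f]}}{m\binom md}.$$

Apply Lemma 1 with $c=1$. □

So far we have kept only one term of (3.2). When many subsets lead to the same classifier, their terms add up and the bound improves.

**Corollary 8 (Stable sparsity bound).** *In the setting of Theorem 2, the following holds with probability at least $1-\delta$. If $f$ is consistent and $f_I=f$ for all $I\supseteq S$, where $d=|S|>0$, then*

$$R[f]\le\frac{d\ln\frac1{1-s}+\ln\frac1\delta}{s\,(m-d)}.$$

*Proof.* By Lemma 1, $q(Z)<1/\delta$ with probability at least $1-\delta$. Summing the terms of (3.2) with $I\supseteq S$ and using convexity of the exponential,

$$q(Z)\ge(1-s)^d\bigl(1-s+se^{R[f]}\bigr)^{m-d}\ge(1-s)^de^{s(m-d)R[f]}.\qquad\square$$

For the perceptron, $s=1/2$ gives $R[f]\le2(d\ln2+\ln\frac1\delta)/(m-d)$ with $d=|S|\le\varsigma^2/\gamma^2$. This rate is known. It is due to Bousquet, Hanneke, Moran and Zhivotovskiy [6] for stable compression schemes, and to Hanneke and Kontorovich [13] for the perceptron. Campi and Garatti [7] obtain sharp bounds under stability, and elementary proofs of such bounds appear in [4, 20]. We include the corollary because it comes from the same formula (3.2) as the main theorem.

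## 6 Conclusion

The sparsity bound says that an iid sample rarely looks planted. The factors $(1-s)^d$ and $s^{m-d}$ come from the coin tosses, $1-s^m$ is the chance of a non-empty selection, and each planted example contributes $e^{R}$. The weighted union bound is already short, so for the main theorem the saving in length is modest. The simplification is that its thresholds, conditional tail estimates and summation of failure probabilities disappear. The same argument also covers continuous priors and stable algorithms, where a union bound over supports is not enough.

## 7 Proofs

### 7.1 Proof of Proposition 3

*Proof.* Let $N$ be large. The domain consists of $N$ *targets* $j\in\{1,\dots,N\}$, each of mass $p=1/(7N)$, and $3N$ *pointers* $(a,r)\in\{1,\dots,N\}\times\{0,1,2\}$, each of mass $2p$. All labels are $+1$.

Put $b_0(j)=j^2$, $b_1(j)=-2j$ and $b_2(j)=1$. Define a symmetric kernel by

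$$k\bigl((a,r),j\bigr)=b_r(j)-N^2\,\mathbf 1\{j=a\},$$

with $k=1$ between distinct pointers and $k=0$ between distinct targets. Take the diagonal entries positive and large enough for strict diagonal dominance. Then $k$ is positive definite.

Call a sample *good* if it contains every pointer and misses at least four targets. On other samples $L$ returns $\mathbf 0$. On a good sample, let $a_0<a_1<a_2<t$ be the four smallest missing targets. Then $L$ puts coefficient $c_r$ on one copy of $(a_r,r)$, where $(c_0,c_1,c_2)=(1,t,t^2-\frac12)$, and zero elsewhere.

The resulting $f$ does not depend on the order of the sample. It is positive on all pointers, and on targets

$$f(j)=(j-t)^2-\tfrac12-N^2\sum_{r=0}^2c_r\mathbf 1\{j=a_r\}.$$

So $f$ errs exactly at $a_0,a_1,a_2,t$. It is consistent, has three non-zero coefficients, and has $R[f]=4/(7N)$.

Take $m=\lceil6N\ln N\rceil$. Some pointer is missing with probability at most $3Ne^{-2pm}\le3N^{-5/7}$. The number of missing targets has mean $\mu=N(1-p)^m\sim N^{1/7}$. Its variance is at most $\mu$, because $(1-2p)^m\le(1-p)^{2m}$ makes the covariances non-positive. By Chebyshev's inequality, the sample is good with probability tending to one.

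For $s=1-1/m$, $d=3$ and $\delta=1/2$, the right-hand side of (3.1) is

$$\frac{3\ln m+O(1)}m\sim\frac1{2N}.$$

This is less than $4/(7N)$ for large $N$. □

### 7.2 Proof of Inequality (3.3)

*Proof.* Write $R=R[f]$ and

$$\psi(\lambda)=\ln\int e^{\lambda(R-\ell_f)}\,d\mathsf P=\lambda R+\ln\bigl(1-R+Re^{-\lambda}\bigr).$$

Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)=u(1-u)\le\frac14$, where $u=Re^{-\lambda}/(1-R+Re^{-\lambda})$. Hence $\psi(\lambda)\le\lambda^2/8$, and $\lambda=4\varepsilon$ gives (3.3). □

### 7.3 Proof of Lemma 6

*Proof.* Let $v$ be the unit vector in the direction of $\sum_i\alpha_i^*y_i\phi(x_i)$, and let $w=\sum_i\alpha_iy_i\phi(x_i)$ be the current weight vector. An update adds $y_i\phi(x_i)$ to $w$ at a time when $\langle w,y_i\phi(x_i)\rangle\le0$. It therefore raises $\langle w,v\rangle$ by at least $\gamma$ and $\|w\|^2$ by at most $\varsigma^2$. After $t$ updates,

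$$t\gamma\le\langle w,v\rangle\le\|w\|\le\varsigma\sqrt t.$$

So the run stops after at most $\varsigma^2/\gamma^2$ updates. The support $S$ is the set of updated indices, and it contains the first index visited.

Now let $I\supseteq S$. Visits to indices outside $I$ change nothing, so skipping them leaves the sequence of updates intact. The run on $Z_I$ cannot stop early, because the next update of the full run is always at a currently misclassified index in $S$. After the last update the classifier is consistent on $Z$, and hence on $Z_I$. Thus $f_I=f$. □
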